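\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\fp}{\mathrm{FP}}
\newcommand{\secp}{\mathrm{SP}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\step}[1]{\medskip\noindent\textit{\textbf{#1}}}

\begin{document}
\title{When Do Competitive Markets Converge to First-Price Auctions?\\[4pt]
\large A Short Proof When No Reserve Is Skipped, and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paes Leme, Sivan and Teng study ad exchanges that each pick a first-price or second-price auction with a reserve, facing i.i.d.\ bidders who use the same bid at every exchange. Their main theorem states that in a pure-strategy equilibrium all exchanges pick first price. Its proof takes for granted that no reserve is \emph{skipped}, that is, that every reserve is the bid of some type. We give a short proof under this condition, which we need for only one reserve. The proof never computes the bidding function. With two exchanges it gives the theorem without the condition. In general the condition cannot be dropped: we construct a market with three exchanges, satisfying all the original assumptions, in which one exchange runs a second-price auction in equilibrium. Thus the theorem is false as originally stated.
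\end{abstract}

\section{Introduction}

By 2019 the major display ad exchanges had moved from second-price to first-price auctions. Paes Leme, Sivan and Teng~\cite{PST} explain this move by a game in which exchanges choose auctions and bidders respond to the traffic-weighted average of those auctions. Their main result \cite[Theorem 4.1]{PST} concerns $m\ge2$ exchanges, each choosing one of the two formats and a reserve price. It states that every pure-strategy equilibrium consists of first-price auctions only.

The original proof cuts the bidding function into continuous segments. It integrates a first-order condition on each segment, writes an indifference equation at each jump, and telescopes. An appendix then solves the differential equations and checks global optimality. We ask how much of this is needed.

\paragraph{Key condition: no reserve is skipped:}
Step 1 of the original proof asserts that each reserve $r_\ell$ has a type $a_\ell$ at which the right limit of the bidding function equals $r_\ell$. This can fail, because bids may jump over one reserve and land on a higher one. The theorem can then fail too: Theorem~\ref{thm:counter} gives a counterexample with three exchanges. So we do not prove the statement of \cite{PST} word for word, since it is false. We prove it for every $m\ge 2$ whenever the assertion above holds, and we use that assertion only for the smallest second-price reserve (Theorem~\ref{thm:main}). For $m=2$ we prove it with no such condition (Corollary~\ref{cor:two}).

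\paragraph{Why the bidding function need not be computed:}
Suppose a bidder raises his bid but keeps it below his value. This cannot hurt him at a second-price exchange, or at an exchange whose reserve he did not meet before. So in equilibrium it cannot help him at a first-price exchange whose reserve he already meets. In other words, the upward incentive constraints hold at a first-price exchange \emph{on its own}, whatever the others do. Adding up these constraints gives the revenue lower bound that \cite{PST} obtain from the segment analysis.

\paragraph{Related Work.}
The closest work is \cite{PST}, and we know of no other proof of its main theorem. We keep its choice of deviation, its payment benchmark \eqref{eq:B}, its upper bound for second price (our Step 3), and its observation that the two bounds cannot both be tight. Our contributions are the direct lower bound (Step 2), a proof that the deviation loses no customers when the reserve is not skipped (Step 1, implicit in \cite{PST}), and the counterexample. The monotonicity and envelope arguments, and the summing of incentive constraints, are standard since Myerson~\cite{Myerson} and Riley and Samuelson~\cite{RS}. In the counterexample, two exchanges split a bidder's surplus much as in Nash's smoothed demand game~\cite{Nash}.

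Other models of competing auctions include that of McAfee~\cite{McAfee}, where each buyer picks one seller. Despotakis, Ravi and Sayedi~\cite{DRS} attribute the move to first price to header bidding. Mazorra, Pan and Schlegel~\cite{MPS} study how a second-price intermediary unravels when it competes with a first-price channel for the same good. We use no result from these papers or from \cite{PST}.

\paragraph{Organization.}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:warm} proves the standard facts about bidding that we need. Section~\ref{sec:results} states the results, Section~\ref{sec:example} shows a skipped reserve in an example, and Section~\ref{sec:proofs} has the proofs. The complete short proof consists of Section~\ref{sec:warm} and the first proof in Section~\ref{sec:proofs}. It does not use the counterexample or the appendix.

\section{Notations and Models}\label{sec:model}

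\subsection{Sealed-bid auctions with reserves}
There are $n\ge2$ bidders with quasi-linear utilities. Their values, or types, are drawn independently from an atomless distribution $F$ on $[0,\infty)$, whose density is continuous, and is positive on $(0,\infty)$. Let $G=F^{n-1}$ and $g=G'$.

The auctions $\fp_r$ and $\secp_r$ both sell to the highest bidder if his bid is at least $r\ge0$, with ties broken uniformly. In $\fp_r$ he pays his bid. In $\secp_r$ he pays the larger of $r$ and the second highest bid.

\subsection{The two-stage game between exchanges}
There are $m\ge2$ exchanges, with traffic shares $\lambda_j>0$ that sum to $1$. First, each exchange $j$ chooses $\fp_{r_j}$ or $\secp_{r_j}$. Then each bidder submits one bid, and the auction of exchange $j$ is run with probability $\lambda_j$. We write
\[
\Lambda(b)=\sum_{j:\,r_j\le b}\lambda_j,\qquad \rho=\min_j r_j .
\]
A \emph{bidding equilibrium} is a function $\beta$ such that $\beta(v)$ is optimal for every type $v$ when all rivals use $\beta$. Exchange $j$ receives $\rev_j=n\int P_j\,dF$, where $P_j(v)$ is the expected payment of type $v$ in its auction. As is implicit in \cite{PST}, revenues are assumed finite; a finite mean of $F$ suffices.

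Our results hold whichever bidding equilibrium follows each profile of auctions, so we do not need uniqueness. The definition of the game presupposes existence, which we verify in the appendix.

\section{Warm Up: Standard facts about bidding}\label{sec:warm}

Fix the auctions and a bidding equilibrium $\beta$. A bid $b$ gives type $v$ the utility $u(v,b)=v\,x(b)-p(b)$, where $p(b)$ is the expected payment and the probability $x(b)$ of getting the item is nondecreasing in $b$. The function $U(v)=\max_b u(v,b)$ is convex with $U(0)=0$, and $x(b)$ is a subgradient at $v$ whenever $b$ is optimal for $v$. Hence
\begin{gather}
x(b)\le x(\beta(v'))\quad\text{if $b$ is optimal for some type $v<v'$},\label{eq:mono}\\
U(v)=\int_0^v x(\beta(t))\,dt.\label{eq:env}
\end{gather}

\begin{lemma}\label{lem:basic}
After changes that affect no payoff, $\beta$ is strictly increasing and right-continuous, satisfies $\beta(v)\le v$ and $\beta(\rho)=\rho$, and meets all reserves for large $v$.
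\end{lemma}

\begin{proof}
Call a type \emph{active} if he bids at least $\rho$. No bid $b\ge\rho$ is made with positive probability. Otherwise some type $v\ne b$ would make it, and since the price in a tie is $b$, he would gain by bidding slightly more (if $v>b$) or slightly less (if $v<b$). So $x\circ\beta$ is not constant on any set of active types of positive measure.

Let $v$ be active and $v'>v$. If $\beta(v')\le\beta(v)$, then $x\circ\beta$ is constant on $[v,v']$ by \eqref{eq:mono}. So almost all of these types are inactive, and the constant is $0$. But $\beta(v)$ beats these types, so $x(\beta(v))>0$. This contradiction gives $\beta(v')>\beta(v)$.

An active type has $\beta(v)\le v$. Otherwise a type $v'\in(v,\beta(v))$ would beat the types in $(v,v')$ at prices above $v'$, and would gain by bidding $v'$. So types below $\rho$ are inactive. Types above $\rho$ are active, since an inactive one would beat all lower types, at a profit, by bidding $\rho$.

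Now set $\beta(v)=v$ for $v<\rho$, and replace $\beta$ by its right limit. The bids stay optimal because $U$ is continuous and $x,p$ are right-continuous. Finally, if $\beta<r_j$ everywhere, then $U(v)\le(1-\lambda_j)v$, whereas bidding $\max_i r_i$ yields at least $v-\max_i r_i$. This is impossible for large $v$.
\end{proof}

We always take $\beta$ in this form, so that $x(\beta(v))=\Lambda(\beta(v))G(v)$. The \emph{threshold} of exchange $j$ is $a_j=\min\{v:\beta(v)\ge r_j\}$. The reserve $r_j$ is \emph{skipped} if $\beta(a_j)>r_j$, that is, if no type bids $r_j$.

\section{Auctions with reserve price}

\subsection{Main results}\label{sec:results}

\begin{theorem}\label{thm:main}
Consider any profile of auctions with at least one second-price exchange, and let $k$ be a second-price exchange with the smallest reserve $r$. If $r$ is not skipped, then $k$ earns strictly more by switching to $\fp_r$. Hence, in a pure-strategy equilibrium in which no reserve is skipped, every exchange runs a first-price auction.
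\end{theorem}

Nothing is assumed about skipping after the switch. We will see that $r$ can be skipped only if there are three distinct reserves, which gives the following.

\begin{corollary}\label{cor:two}
In a pure-strategy equilibrium with at most two distinct reserves, every exchange runs a first-price auction. In particular, this holds in every pure-strategy equilibrium when $m=2$.
\end{corollary}

For three exchanges the condition on skipping cannot be removed.

\begin{theorem}\label{thm:counter}
Let $m=3$ and $(\lambda_1,\lambda_2,\lambda_3)=(5,11,5)/21$. For every $n\ge2$ there is a distribution $F$ as in Section~\ref{sec:model}, with finite mean, for which the exchanges have a pure-strategy equilibrium of the form $(\fp_{r_1},\secp_{r_2},\fp_{r_3})$.
\end{theorem}

\subsection{An example study with three exchanges and a skipped reserve}\label{sec:example}

Take the shares of Theorem~\ref{thm:counter} and the auctions $(\fp_8,\secp_{20},\fp_{22})$, and consider a bidder with no rivals. His utilities from the three sensible bids, multiplied by $21$, are
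\[
\begin{array}{c|ccc}
\text{bid}&8&20&22\\\hline
\text{type }v&5(v-8)&16(v-20)&10(v-22)+11(v-20)\\
\text{type }25&85&80&85
\end{array}
\]
At $v=25$ his bid jumps from $8$ to $22$, so the reserve $20$ is skipped. The jump is worthwhile only because exchange 2 charges him less than he bids. If exchange 2 switches to $\fp_{20}$, the last $85$ becomes $63$, and exchange 2 loses all types between $25$ and $280/11$. The switch is a loss if most of its customers lie there. The proof of Theorem~\ref{thm:counter} turns this example into an exact equilibrium with $n$ bidders.

\subsection{Proof of theorems in Section \ref{sec:results}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta$ and $\gamma$ be the bidding equilibria before and after the switch, and let $a$ be the threshold of $k$ under $\beta$. By hypothesis $\beta(a)=r$. We compare the payments to $k$ in the two markets with
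\begin{equation}\label{eq:B}
B(v)=rG(a)+\int_a^v t\,dG(t),\qquad v\ge a.
\end{equation}

\step{Step 1: The switch loses no customers, that is, $\gamma(a)\ge r$.}
Suppose $\gamma(a)<r$. Then the right-continuous step functions $\Lambda\circ\beta$ and $\Lambda\circ\gamma$ first differ at some $t\le a$. By \eqref{eq:env}, type $t$ has the same utility $U(t)$ in both markets. Let $b=\max\{\beta(t),\gamma(t)\}$, so that $b\le r$ and $b\le t$. No second-price reserve is below $r$, so in both markets the bid $b$ pays exactly $b$ when it wins. The market where type $t$ bids $b$ therefore gives $U(t)=\Lambda(b)G(t)(t-b)$.

In the other market, $b$ is the highest bid with probability at least $G(t)$, so it is optimal for type $t$ there too. But in that market, types slightly above $t$ bid less than $b$ and meet fewer reserves. They get the item with probability less than $x(b)$, contradicting \eqref{eq:mono}.

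\step{Step 2: Under $\fp_r$, each type $v\ge a$ pays exchange $k$ at least $B(v)$.}
By Step 1 he pays $P(v)=G(v)\gamma(v)$, and $P(a)\ge rG(a)$. We claim that
\begin{equation}\label{eq:up}
G(s')\,(s-\gamma(s'))\le G(s)\,(s-\gamma(s))\qquad\text{for }a\le s<s'.
\end{equation}
If not, then $\gamma(s')<s$, since the right side is nonnegative. Let type $s$ raise his bid to $\gamma(s')$. He strictly gains at each first-price exchange whose reserve he already met, including $k$. At every other exchange he only adds wins at prices below $s$. This contradicts equilibrium.

Inequality \eqref{eq:up} says that $P(s')-P(s)\ge s\,(G(s')-G(s))$. Summing over finer and finer partitions of $[a,v]$ gives $P(v)\ge B(v)$.

\step{Step 3: Under $\secp_r$, each type $v\ge a$ pays exchange $k$ at most $B(v)$.}
He pays $rG(a)+\int_a^v\beta\,dG$, and $\beta(t)\le t$. Types below $a$ pay nothing. So the switch does not lower $\rev_k$.

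\step{Step 4: The gain is strict.}
Otherwise both bounds are tight almost everywhere. By right-continuity, $\beta(v)=v$ and $G(v)\gamma(v)=B(v)$ for all $v>a$; in particular $\gamma(v)<v$. Take a type $v$ above all thresholds of both markets, and let him imitate a nearby type $z$. At $z=v$, the derivative in $z$ of his utility at a single exchange is
\[
\begin{array}{c|cc}
&\text{first price}&\text{second price}\\\hline
\text{under }\beta&-G(v)<0&0\\
\text{under }\gamma&0&(v-\gamma(v))g(v)>0
\end{array}
\]
In each market the $\lambda$-weighted sum of these derivatives must vanish. By the first row, all exchanges other than $k$ run second price. By the second row, they all run first price. This is impossible because $m\ge2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Suppose some exchange runs second price, and let $r,a,\beta$ be as above. By Theorem~\ref{thm:main}, $r$ is skipped. Since $\beta(\rho)=\rho$, we have $\rho<r$, so $\rho$ is a first-price reserve. Nobody bids in $[r,\beta(a))$. If $\beta(a)$ were not a reserve, type $a$ could lower his bid slightly, keep all his wins, and pay less. So $\rho<r<\beta(a)$ are three distinct reserves.
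\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We first make $\rr^*=(8,20,22)$ a nondegenerate equilibrium against a lone bidder. We then show that it persists with $n$ bidders whose values are usually negligible. Bidder utilities in numerical comparisons are multiplied by $21$.

\step{Step 1: Define a game with a lone bidder.}
For small $\delta>0$, call the types in $[8,8+\delta]$ \emph{low} and those in $[25,25+\delta]$ \emph{high}. Choose a smooth positive density $\varphi$ on $[0,\infty)$, with tail $D(v)=\int_v^\infty\varphi$, such that:
\begin{itemize}
\item $\varphi$ is nondecreasing on $[7,8+\delta]$ and on $[24,25+\delta]$;
\item $D(8)=1-\delta$, $D(25)=\frac12$, $8\varphi(8)=\frac{29}{44}-\delta$ and $\varphi(25)=\frac2{55}$;
\item the integral of $(1+v)\varphi(v)$ over the types that are neither low nor high is $O(\delta)$.
\end{itemize}
Such a density consists of a small background and two narrow bumps of mass about $\frac12$. Each bump rises steeply through the prescribed value and falls steeply just after its interval ends.

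A lone bidder with density $\varphi$ buys at every exchange whose reserve he meets. He pays his bid under first price and the reserve under second price. We may assume that he abstains or bids a reserve that is at most his value. The utilities of these options are linear in $v$ with distinct slopes, so his choice is unique for all but finitely many $v$. Let $\pi_j$ be the revenue of exchange $j$. In this game we also allow the reserve $\infty$.

Let the formats be $(\fp,\secp,\text{either})$ with $r_1<r_2<r_3$. The bids $r_1$ and $r_3$ are equally good for the type
\[
a=(10r_3+11r_2-5r_1)/16 .
\]
If $a+r_2>2r_3$, this type strictly prefers them to $r_2$, so nobody bids $r_2$. Then
\[
\pi_1=r_1D(r_1)+(r_3-r_1)D(a),\qquad \pi_2=r_2D(a),\qquad \pi_3=r_3D(a),
\]
and the derivatives $E_j=\partial\pi_j/\partial r_j$ are
\begin{gather*}
E_1=D(r_1)-D(a)-r_1\varphi(r_1)+\tfrac5{16}(r_3-r_1)\varphi(a),\\
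E_2=D(a)-\tfrac{11}{16}r_2\varphi(a),\qquad E_3=D(a)-\tfrac{10}{16}r_3\varphi(a).
\end{gather*}
At $\rr^*$ we have $a=25$ and $E_1=E_2=E_3=0$, and the revenues are $(15-8\delta,\,10,\,11)$.

\step{Step 2: At $(\fp_8,\secp_{20},\fp_{22})$, every deviation is a strict loss, except that exchange 3 may switch to $\secp_{22}$.}
Let $s$ be the new reserve of the deviating exchange $j$, and put
\[
I_1=[8-\tfrac{16}5\delta,\;8+\delta],\qquad I_2=[19.8,\;20+\tfrac{16}{11}\delta],\qquad I_3=[21.8,\;22+\tfrac{16}{10}\delta].
\]
Suppose first that $s\in I_j$ and the formats are as in Step 1. Then $a+r_2>2r_3$ and $a\in[24,25+\delta]$, so every term of $E_j$ has a negative derivative in $r_j$. Hence $r_j^*$ is the unique best reserve in $I_j$. The remaining deviations follow, with $O(\delta)$ terms omitted.
\begin{itemize}
\item \emph{Exchange 1.} If $s>8+\delta$, it loses the low types and earns at most $12.5$. With $\secp_s$ and $s\le8+\delta$, it earns at most $8$. With $\fp_s$ and $s<\min I_1$, high types prefer the bid $s$ to $22$ (as $a>25+\delta$) and to $20$ (as $85>80$), so it earns at most $8$.
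\item \emph{Exchange 2 or 3, with $s\le9$.} It earns at most $9$. This is clear under second price. Under first price, a high type gets at least $160$ by bidding $9$, and at most $105$ by bidding $20$ or more.
\item \emph{Exchange 2, with $\fp_s$ and $s>9$.} Low types do not buy from it. A high type gets at most $83.2$ from any bid of at least $\max\{s,19.8\}$, and gets $85$ by bidding $8$. So it earns at most $9.9$.
\item \emph{Exchange 2 with $\secp_s$, or exchange 3, with $9<s<\min I_j$.} Low types do not buy from it, and its price is below $\min I_j$. So it earns at most $9.9$ or $10.9$, respectively.
\item \emph{Exchange 2 with $\secp_s$, or exchange 3, with $s>\max I_j$.} At $s=\max I_j$ we have $a=25+\delta$, so bidding $8$ is optimal for all high types. Raising $s$ makes buying from $j$ strictly worse, so it earns $0$.
\end{itemize}
Fix $\delta$ small enough that all these comparisons are strict.

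\step{Step 3: The Jacobian of $(E_1,E_2,E_3)$ at $\rr^*$ is nonsingular.}
Let dots denote derivatives along a vector in its kernel. Since $E_3-E_2=(11r_2-10r_3)\varphi(a)/16$, we have $11\dot r_2=10\dot r_3$, and hence $5\dot r_1=20\dot r_3-16\dot a$. Since $\varphi'(25)\ge0$, the equation $\dot E_2=0$ makes $\dot a$ a negative multiple of $\dot r_2$. So a nonzero kernel vector can be signed to have $\dot a<0<\dot r_3<\dot r_1$. Then every term of $E_1$ has a negative derivative along it, contradicting $\dot E_1=0$.

\step{Step 4: Pass to $n$ bidders, and show that revenues converge.}
Let $F_0$ have density $2(1-v)$ on $[0,1]$, and for small $\epsilon>0$ put
\[
F(v)=(1-\epsilon)F_0(v/\epsilon^2)+\epsilon\,(1-D(v)).
\]
This distribution has a continuous positive density and a finite mean. Let $\pi_j^\epsilon=\rev_j/(n\epsilon)$. Since $P_j(v)\le v$, we have $\pi_j^\epsilon=\int P_j\varphi\,dv+O(\epsilon)$. Let $\epsilon\to0$, with fixed formats and with reserves converging to some $\rr\in[0,\infty]^3$. We claim that $\pi_j^\epsilon\to\pi_j(\rr)$.

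Fix a type $v>0$ that is not a limit reserve and has a unique optimal choice as a lone bidder. Pass to a subsequence along which his bid tends to some $b\le v$ and meets the reserves of a fixed set $S$ of exchanges. With probability tending to $1$, all his rivals have values, and hence bids, at most $\epsilon^2$. So for $j\in S$ the payment $P_j(v)$ tends to $q_j=b$ or $q_j=r_j$, according to the format, and his utility tends to $\sum_{j\in S}\lambda_j(v-q_j)$.

This limit is at least the lone bidder's optimum, because he could bid $0$ or just above any finite limit reserve. It is at most the lone bidder's utility from bidding $\max_{j\in S}r_j$ (or abstaining, if $S$ is empty), with equality only if that choice buys exactly from $S$ at the prices $q_j$. So his payments converge to those of the lone bidder. Dominated convergence proves the claim.

\step{Step 5: Revenues are smooth near $(\rr,\epsilon)=(\rr^*,0)$.}
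Let the formats be $(\fp,\secp,\text{either})$, and let $a$ now denote the threshold of exchange 2. On $[1,\infty)$ we have $G=(1-\epsilon D)^{n-1}$, which tends to $1$ uniformly. By \eqref{eq:env}, type $a$ has utility $5\int_{r_1}^aG$. As in the proof of Corollary~\ref{cor:two}, his bid is $r_2$ or $r_3$.

If it were $r_2$, then $5\int_{r_1}^aG=16G(a)(a-r_2)$. So $a$ would be close to $280/11$ and his utility would be below $88$, while bidding $r_3$ would give him more than $94$. Thus he bids $r_3$, and
\[
5\int_{r_1}^aG(t)\,dt=G(a)\,\bigl(10(a-r_3)+11(a-r_2)\bigr).
\]
This forces $a$ to be close to $25$. By the implicit function theorem, $a$ is a smooth function of $(\rr,\epsilon)$. It is also the threshold of exchange 3, and it is the same for both formats of exchange 3. Steps 2 and 3 in the proof of Theorem~\ref{thm:main} need only that the switch loses no customers. So $\fp_{r_3}$ earns at least as much as $\secp_{r_3}$ here.

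Now let exchange 3 run first price. On $[r_1,a)$, equation \eqref{eq:env} gives $G(v)\beta(v)=vG(v)-\int_{r_1}^vG$. On $[a,\infty)$, it says that $10G(v)\beta(v)+11\int_a^v\beta\,dG-21\int_a^vt\,dG(t)$ is constant. So $\beta$ is differentiable there with $10G\beta'=21(v-\beta)g$, that is,
\[
G(v)^\kappa\beta(v)=G(a)^\kappa r_3+\int_a^v t\,d(G^\kappa)(t),\qquad \kappa=\tfrac{21}{10}.
\]
The revenues are
\[
\pi_1^\epsilon=\int_{r_1}^\infty G\beta\varphi\,dv,\qquad
\pi_2^\epsilon=\int_a^\infty\Bigl(r_2G(a)+\int_a^v\beta\,dG\Bigr)\varphi(v)\,dv,\qquad
\pi_3^\epsilon=\int_a^\infty G\beta\varphi\,dv.
\]
These formulas make sense for small $\epsilon$ of either sign. Since $G$ is bounded away from $0$ and $\varphi$ has a finite mean, we may differentiate under the integrals. So the revenues are smooth in $(\rr,\epsilon)$, and at $\epsilon=0$ they are the $\pi_j$ of Step 1.

\step{Step 6: Find the equilibrium.}
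By Steps 3 and 5 and the implicit function theorem, there are reserves $\rr^\epsilon\to\rr^*$ at which $\partial\pi_j^\epsilon/\partial r_j=0$ for all $j$. By Step 2 and continuity, $\partial^2\pi_j^\epsilon/\partial r_j^2<0$ on a fixed cube around $\rr^*$ for all small $\epsilon$. So from $(\fp_{r_1^\epsilon},\secp_{r_2^\epsilon},\fp_{r_3^\epsilon})$, no exchange gains by moving its reserve within the cube. By Step 5, this remains true if exchange 3 also changes its format.

Suppose there were profitable deviations for arbitrarily small $\epsilon$. Pass to a sequence with a fixed deviator and format, whose reserves converge in $[0,\infty]$. By Step 4, the limiting deviation is not a loss in the lone-bidder game. By Step 2, the deviations are then eventually of the kind just excluded. Hence the profile is an equilibrium for all small $\epsilon>0$.
\end{proof}

\appendix
\section{Appendix}

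We check that the game between exchanges is well defined. The construction follows the left-to-right one in \cite{PST}, but allows bids to skip reserves.

\begin{proposition}
Every profile of first-price and second-price auctions with reserves has a bidding equilibrium.
\end{proposition}

\begin{proof}
Put $\beta(v)=v$ on $[0,\rho]$. Once $\beta$ is defined on $[0,v)$, let
\[
w(v,b)=\sum_{j:\,r_j\le b}\lambda_j\int_0^v\bigl(v-q_j(y)\bigr)\,dG(y),
\]
where $q_j(y)=b$ under first price and $q_j(y)=\max\{r_j,\beta(y)\}$ under second price. This is the utility of type $v$ from a bid $b$ that beats exactly the types below $v$.

We extend $\beta$ in phases. A phase starts at a type $s$ whose bid is a reserve $R\le s$, the first with $s=R=\rho$. Let $A$ be the total share of first-price exchanges with reserve at most $R$. If $A>0$, set $\kappa=\Lambda(R)/A$ and continue with
\[
G(v)^\kappa\beta(v)=G(s)^\kappa R+\int_s^v t\,d(G^\kappa)(t).
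\]
If $A=0$, then $s=R$ (see below), and we continue with $\beta(v)=v$. In both cases $\beta$ is continuous and strictly increasing, with $\beta(v)\le v$ and $AG\beta'=\Lambda(R)(v-\beta)g$. So the utility $V(v)$ that type $v$ gets from the exchanges with reserve at most $R$ satisfies $V'=\Lambda(R)G$.

If $R$ is the largest reserve, the phase never ends. Otherwise let $R^+$ be the next reserve, and let $M(v)$ be the maximum of $w(v,R')$ over reserves $R'>R$. End the phase at the first $e\ge\max\{s,R^+\}$ with $M(e)\ge V(e)$, and start the next phase at $e$ with the largest maximizer $R'$. Four facts hold.
\begin{itemize}
\item $\beta<R^+$ on $[s,e)$, since $\beta(v)=R^+$ would give $v\ge R^+$ and $w(v,R^+)\ge V(v)$.
\item $e<\infty$, since $V(v)\le\Lambda(R)G(v)v$, while $w(v,R^+)\ge\Lambda(R^+)G(v)(v-R^+)$ during the phase.
\item $R'\le e$, since a reserve above $e$ is strictly worse than the largest reserve not above $e$. If $A=0$, this and the first fact give $e=R^+=R'$, so the next phase again starts with type equal to bid.
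\item $M(e)=V(e)$. This follows by continuity once $M\le V$ at $\max\{s,R^+\}$. If $s>R^+$, that inequality holds by the choice of $R$. Otherwise it holds because higher reserves offer type $R^+$ only prices at or above his value.
\end{itemize}

After at most $m$ phases we have a strictly increasing $\beta$. The function $U(v)=u(v,\beta(v))$ is continuous, with nondecreasing right derivative $\Lambda(\beta(v))G(v)$, so it is convex. It remains to show that each line $u(\cdot,b)$ lies weakly below $U$.

If $b=\beta(z)$, the line is tangent to $U$ at $z$. Suppose $b$ lies in the jump of $\beta$ at $e$. Since $w(e,\cdot)$ is nonincreasing between consecutive reserves, $u(e,b)=w(e,b)\le\max\{V(e),M(e)\}=U(e)$. The slope $\Lambda(b)G(e)$ lies between the one-sided derivatives of $U$ at $e$, so the line is below $U$. Finally, a bid above the range of $\beta$ is no better than the limit of the utilities from $\beta(z)$ as $z\to\infty$.
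\end{proof}

\end{document}
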